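# On the Rigidity of Always-Convergent Local Pre-Conditioners for Linear Equations under Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chakrabarti, Gupta and Chopra solve $Ax=b$ over a network with constant delays by letting each agent pre-condition its consensus term and its gradient with fixed matrices computed from its own rows. We ask how much better these matrices could be chosen. We allow any local choice, including nonsymmetric, basis-dependent and discontinuous ones. We require that the consensus pre-conditioners be invertible, and that the algorithm converge for every consistent system of full column rank and all constant delays. For at least three agents and $n\ge3$ unknowns, we prove that the ratio of the two pre-conditioners can only re-weight the agent's own equations and then apply one common, data-independent matrix. We deduce that on every connected graph the worst-case convergence rate is $O(n/(\kappa^2\tau))$, where $\tau$ is the delay and $\kappa\ge20\sqrt n$ is the condition number of $A$. Scalar step sizes already attain this order in $\kappa$ and $\tau$.**

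## I. INTRODUCTION

A distributed solver can try to counter ill-conditioning at no communication cost, by letting every agent build a pre-conditioner from the data it already holds. This paper studies the limits of that idea.

We consider a consistent system
$$Ax=b,\qquad A\in\mathbb R^{N\times n},\tag{1}$$
whose equations are divided among $m$ agents. Agent $i$ holds the block $(A^i,b^i)$. The agents are the nodes of a simple undirected graph $\mathbb G=(\mathbb V,\mathbb E)$, and each edge has a constant delay $\tau^{ij}=\tau^{ji}>0$.

The algorithm of Chakrabarti, Gupta and Chopra [1] has the form
$$\dot x^i(t)=C^i\sum_{j\in\mathcal N^i}\big(x^j(t-\tau^{ij})-x^i(t)\big)-K^i(A^i)^T\big(A^ix^i(t)-b^i\big),\tag{2}$$
where, for parameters $k,\eta>0$,
$$K^i=k\big((A^i)^TA^i+d_iI_n\big)^{-1},\qquad C^i=\eta K^i(\eta I_n+K^i)^{-1}.\tag{3}$$
It converges whenever $A$ has full column rank, whatever the delays. No rate is given in [1]. We keep (2) and this guarantee, discard (3), and ask two questions:

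- Which local choices of $C^i$ and $K^i$ are possible?
- Can any of them improve the worst-case dependence on the condition number $\kappa$ of $A$?

Earlier analyses fix the shape of the pre-conditioner in advance. The methods of [2], [3], [4] use orthogonal projections, and [5] compares such methods with gradient methods. Block-Jacobi scaling is nearly optimal among symmetric block-diagonal scalings [6]. The trade-off between bias and conditioning in [7] concerns a shared spectral filter of the local Hessians.

Oracle lower bounds [8], [9], [10] cover accelerated methods, so they give only order $\kappa$ iterations. Order $\kappa^2$ is known for one-step stationary methods whose gradient pre-conditioner is scalar or diagonal [11]. To our knowledge, no bound beyond order $\kappa$ was known when each agent may use a dense matrix depending arbitrarily on its data. The general question of designing a controller from local model information is due to [12].

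TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal N^i$, $d_i$ | neighbor set and degree of node $i$ |
| $J$, $L$ | adjacency matrix and Laplacian of $\mathbb G$ |
| $J(z)$ | $J$ with both entries of each edge $e$ replaced by $z_e$ |
| $\kappa(A)$ | $\sigma_{\max}(A)/\sigma_{\min}(A)$ |
| $B^i$ | $(C^i)^{-1}K^i(A^i)^TA^i$ |
| $\mathcal B,\ \mathcal C,\ \mathcal S$ | block-diagonal matrices with blocks $B^i,\ C^i,\ d_iI_n+B^i$ |

### A. Summary of Contributions

We use the assumptions of [1].

*Assumption 1:* $b=Ax^*$ for some $x^*$.

*Assumption 2:* $\mathbb G$ is connected.

*Assumption 3:* $\ker A=\{0\}$, and $\ker A^i\ne\{0\}$ for each $i$.

Fix $\mathbb G$ and $n$. An *instance* is a divided system (1) satisfying these assumptions. Block sizes are arbitrary, and an agent may hold no equations.

A *rule* gives each agent $i$ a map $A^i\mapsto(C^i,K^i)$ into real $n\times n$ matrices, with $C^i$ invertible. The maps need not be measurable. They may differ between agents, and may be tailored to the graph, a nominal delay and a target condition number.

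A rule is *sound* if (2) gives $x^i(t)\to x^*$ for all $i$, on every instance, for all delays and all initial functions. Its *rate* $\rho$, for a given instance and delays, is the supremum of the $r$ for which every solution has error $O(e^{-rt})$.

The **main contributions** are as follows. Items 1–3 assume $m,n\ge3$.

1) Every sound rule satisfies $B^i=\Gamma(A^i)^TW^iA^i$ with one constant matrix $\Gamma$ (Theorem 1). Unlike in [2]–[7], this structure is derived from convergence.
2) If $\kappa\ge20\sqrt n$, every sound rule has rate at most $800n/(\kappa^2\tau)$ on some instance of condition number $\kappa$ with delays $\tau$. The factor $n$ disappears for sufficiently large delays (Theorem 2).
3) For always-convergent one-step iterations with a server, we obtain dimension-free bounds (Theorem 3).
4) Scalar step sizes attain order $1/(\kappa^2\tau)$ on every fixed graph. With only two agents, order $1/(\kappa\tau)$ is attainable (Section IV).

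## II. SHORTCOMING OF INEXACT LOCAL PRE-CONDITIONING

We begin with a necessary condition for convergence that a natural rule can violate. Define
$$\chi(s,z)=\det\big(sI+\mathcal C(\mathcal S-J(z)\otimes I_n)\big),\qquad \Delta(s)=\chi\big(s,(e^{-s\tau^{e}})_{e\in\mathbb E}\big).\tag{4}$$
By the standard theory of retarded equations [13], all solutions of (2) converge to $x^*$ if and only if $\Delta$ has no zero with $\operatorname{Re}s\ge0$. In that case $-\rho$ is the largest real part of a zero.

Since $\Delta(s)\to+\infty$ as $s\to+\infty$, convergence forces
$$\Delta(0)=\det\mathcal C\cdot\det(L\otimes I_n+\mathcal B)>0.$$

***Lemma** 1:* There is a constant $t_{\mathbb G}>0$ such that, for all $n\ge1$ and all $n\times n$ matrices $B^i$ with $\sum_i\operatorname{rank}B^i\le n$,
$$\det(L\otimes I_n+\epsilon\mathcal B)=(\epsilon\, t_{\mathbb G})^n\det\Big(\sum_iB^i\Big).$$

*Proof:* See Appendix A. ∎

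Call an instance *direct* if $\mathbb R^n$ is the direct sum of the row spaces of the $A^i$. On a direct instance, convergence for even one choice of delays implies
$$\prod_i\det C^i\cdot\det\Big(\sum_iB^i\Big)>0.\tag{5}$$

*Example 1.* Let $\mathbb G$ be a triangle whose agents hold the rows $[1\ 1\ 0]$, $[0\ 1\ 1]$ and $[1\ 3\ 1]$, so that $\det A=-1$. Use (3) with $k=6$ and $\eta=1$, but invert only the diagonal of $(A^i)^TA^i+2I_3$. All pre-conditioners remain symmetric positive definite.

The vectors $(C^i)^{-1}K^i(A^i)^T$ are $(3,3,0)$, $(0,3,3)$ and $(3,51/11,3)$. Hence $\det\sum_iB^i=-135/11$ and $\Delta(0)<0$. So (2) has an exponentially growing solution for every choice of delays. Multiplying the matrices $C^i$ and $K^i$ by small positive step sizes does not remove it.

## III. MAIN RESULTS

### A. Rigidity of Local Rules

Inequality (5) says that the agents, acting separately, must preserve the orientation of every basis. The following lemma shows how restrictive this is.

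***Lemma** 2:* Let $n\ge3$. Let $p,q:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ be arbitrary maps with
$$\langle p(a),q(x)\rangle\,\langle a,x\rangle>0\quad\text{whenever }\langle a,x\rangle\ne0.$$
Then there is an invertible matrix $\Gamma$ such that $p(a)$ is a nonzero multiple of $\Gamma a$ for every $a$.

*Proof:* See Appendix B. ∎

Lemma 2 is related to Uhlhorn's theorem on orthogonality-preserving bijections [14] and to rigidity of order types [15]. Its last step is the classical appeal to the fundamental theorem of projective geometry. Here continuity, bijectivity and preservation of orthogonality must first be derived.

***Theorem** 1:* Let $m,n\ge3$. Suppose that a rule satisfies (5) on every direct instance, as every sound rule does. Then there is one invertible matrix $\Gamma$ such that, for every agent $i$ and every block $A^i$ with nonzero kernel,
$$(C^i)^{-1}K^i(A^i)^TA^i=\Gamma\,(A^i)^TW^iA^i\tag{6}$$
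for some invertible $W^i=W^i(A^i)$.

*Proof:* See Appendix C. ∎

***Remark** 1:* By (6), the dynamics (2) become
$$\dot x^i=C^i\Big[\sum_{j\in\mathcal N^i}\big(x^j(t-\tau^{ij})-x^i\big)-\Gamma(A^i)^TW^i(A^ix^i-b^i)\Big].$$
Inside the bracket, an agent's only freedom is to re-weight its own residuals. The choice (3) has $\Gamma=I_n$. An approximation of (3) that is not of the form (6), however accurate, fails to converge on some instance for every choice of delays.

### B. Convergence Rate Analysis

Theorem 1 does not make $\Gamma$ or $W^i$ symmetric, and it leaves $C^i$ free. A Rayleigh quotient therefore cannot bound the rate, and we work with the zeros of $\chi$ instead. The next lemma is a version of the frequency-sweeping condition for delay-independent stability [16].

***Lemma** 3:* For a sound rule and any instance, $\chi(s,z)\ne0$ whenever $\max_e|z_e|<1$ and either $\operatorname{Re}s>0$ or $s=0$.

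*Proof:* See Appendix D. ∎

In particular, $\mathcal S$ is invertible. The eigenvalues $\mu_1,\dots,\mu_{mn}$ of $\mathcal S^{-1}(J\otimes I_n)$ lie in the closed unit disc, and none equals $1$ because $\Delta(0)\ne0$.

***Lemma** 4:* Let $m,n\ge3$ and $\kappa>1$. For every sound rule there is a square instance, with unit rows and condition number $\kappa$, on which the $\mu_l$ can be ordered so that
$$\sum_{l=1}^{2m}\operatorname{Re}\frac1{1-\mu_l}\ge\frac{m\kappa^2}{96}.\tag{7}$$

*Proof:* See Appendix E. ∎

***Theorem** 2:* Let $m,n\ge3$, let $\mathbb G$ be connected, and let $\kappa\ge20$. For every sound rule there is a square instance, with unit rows and condition number $\kappa$, such that the following hold when all delays equal $\tau$.

(a) If $\kappa\ge20\sqrt n$, then $\rho\le\dfrac{800\,n}{\kappa^2\tau}$ for every $\tau>0$.

(b) For all sufficiently large $\tau$, $\rho\le\dfrac{400}{\kappa^2\tau}$.

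*Proof:* See Appendix F. ∎

The constants 800 and 400 do not depend on the rule. In particular, (a) applies to rules designed with $\kappa$ and $\tau$ known.

Rigidity also applies when a server adds the pre-conditioned gradients, as in the block Cimmino method:
$$x(t+1)=x(t)-\sum_iK^i(A^i)^T\big(A^ix(t)-b^i\big).\tag{8}$$

***Theorem** 3:* Let $m,n\ge3$. Suppose that each $K^i$ is an arbitrary function of $A^i$, and that (8) converges to $x^*$ on every instance from every starting point. Let $r(\kappa)$ be the supremum of the spectral radius of (8) over square instances with $\kappa(A)\le\kappa$.

(a) For every $\kappa>1$, $r(\kappa)\ge1-8/\kappa^2$.

(b) Suppose $m$ divides $n$ and $\kappa\ge8m$. Then some instance with $\kappa(A)\le\kappa$ and exactly $n/m$ rows per agent has spectral radius at least $1-11(4m/\kappa)^{2-2/m}$.

*Proof:* See Appendix G. ∎

For comparison, optimally tuned gradient descent has spectral radius $1-2/(\kappa^2+1)$.

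## IV. TIGHTNESS OF THE RESULTS

Both factors $\Gamma$ and $W^i$ in (6) are needed.

***Proposition** 1:* Let $\Gamma$ be symmetric positive definite. Suppose a rule satisfies (6) and $C^i=(\Gamma M^i)^{-1}$, where $M^i$ and $W^i$ are symmetric positive definite and depend arbitrarily on $A^i$. Then the rule is sound.

*Proof:* See Appendix H. ∎

*Example 2 (scalar step sizes).* Fix $\tau_0>0$. Put $C^i=I_n/(\tau_0d_i)$ and $K^i=C^i/\|A^i\|^2$, with any $K^i$ if $A^i=0$. This rule is sound by Proposition 1. Appendix H shows that, if $\tau\ge\tau_0$ and all delays are at most $\tau$, then
$$\rho\ge\frac1{6m|\mathbb E|\,\kappa(A)^2\,\tau}.\tag{9}$$
The powers of $\kappa$ and $\tau$ in Theorem 2 are therefore exact.

*Example 3 (two agents).* Theorem 2 fails for $m=2$. The rule below is the optimally over-relaxed alternating projection method [17], written in the form (2).

Let $P^i$ be the orthogonal projection onto the row space of $A^i$. For $\kappa>1$, put
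$$\omega=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\quad T^i=I_n-(1+\omega)P^i,\quad C^i=\frac{T^i}\tau,\quad K^i=\frac{1+\omega}\tau\big((A^i)^TA^i\big)^+.$$
The errors obey $\tau\dot e^i(t)=T^ie^j(t-\tau^{12})-e^i(t)$ for $j\ne i$. So at each zero of $\Delta$, the number $(1+\tau s)^2e^{2s\tau^{12}}$ is an eigenvalue of $T^1T^2$. Each $T^i$ fixes $\ker A^i$ and shortens every other vector. Hence $\|T^1T^2\|<1$ on every instance, and the rule is sound.

Now let $\kappa(A)\le\kappa$. Unit vectors $u\in\ker A^1$ and $v\in\ker A^2$ satisfy $Au\perp Av$, so $\|u\pm v\|\le\kappa\|u\mp v\|$. Their angle $\theta$ thus obeys
$$|\cos\theta|\le\frac{\kappa^2-1}{\kappa^2+1}=\frac{2\sqrt\omega}{1+\omega}.$$
Two orthogonal projections split $\mathbb R^n$ into common invariant lines and planes. On a line, $T^1T^2$ equals $-\omega$ or $\omega^2$. On a plane, it has determinant $\omega^2$ and trace $(1+\omega)^2\cos^2\theta-2\omega\in[-2\omega,2\omega]$. Its spectral radius is therefore at most $\omega$.

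For $\tau^{12}=\tau$, a zero with $\operatorname{Re}s=-\sigma/\tau$ and $0<\sigma\le1$ satisfies $1-2\sigma\le(1-\sigma)e^{-\sigma}\le\sqrt\omega$. Hence $\rho\ge1/((\kappa+1)\tau)$.

## V. DISCUSSION

With at least three agents and three unknowns, the convergence guarantee of [1] confines an algorithm of the form (2) to the structure (6). No rule with that guarantee improves on scalar step sizes in the worst-case order of $\kappa$. This does not exclude large gains on particular matrices, such as those reported in [1].

Three points remain open. We do not know whether the factor $n$ in Theorem 2(a) is needed. Our upper and lower bounds do not match in their dependence on the graph. Finally, two agents hold a single row each in the hard instances of Theorems 2 and 3(a). For equal block sizes we prove only the exponent $2-2/m$, and only for the server iteration.

## REFERENCES

[1] K. Chakrabarti, N. Gupta, and N. Chopra. On distributed solution of ill-conditioned system of linear equations under communication delays. In *Indian Control Conference*, 2019.

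[2] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Trans. Automatic Control*, 60(11), 2015.

[3] J. Liu, S. Mou, and A. S. Morse. Asynchronous distributed algorithms for solving linear algebraic equations. *IEEE Trans. Automatic Control*, 63(2), 2018.

[4] N. Azizan-Ruhi, F. Lahouti, S. Avestimehr, and B. Hassibi. Distributed solution of large-scale linear systems via accelerated projection-based consensus. arXiv:1708.01413.

[5] B. Velasevic, R. Parasnis, C. G. Brinton, and N. Azizan. Distributed linear solvers and data heterogeneity. arXiv:2304.10640.

[6] J. Demmel. Nearly optimal block-Jacobi preconditioning. *SIAM J. Matrix Analysis and Applications*, 44(1), 2023.

[7] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

[8] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

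[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017.

[10] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[11] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *J. Machine Learning Research*, 17, 2016.

[12] C. Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. *IEEE Trans. Automatic Control*, 55(9), 2010.

[13] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[14] U. Uhlhorn. Representation of symmetry transformations in quantum mechanics. *Arkiv för Fysik*, 23, 1963.

[15] X. Goaoc, A. Hubard, R. de Joannis de Verclos, J.-S. Sereni, and J. Volec. Limits of order types. In *Symposium on Computational Geometry*, 2015.

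[16] J. Chen and H. A. Latchman. Frequency sweeping tests for stability independent of delay. *IEEE Trans. Automatic Control*, 40(9), 1995.

[17] M. Fält and P. Giselsson. Optimal convergence rates for generalized alternating projections. In *IEEE Conference on Decision and Control*, 2017.

[18] E. Artin. *Geometric Algebra*. Interscience, 1957.

[19] R. M. Foster. The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

## APPENDIX

We repeatedly use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero.

### A. Proof of Lemma 1

The left side is a polynomial in $\epsilon$ of degree at most $\operatorname{rank}\mathcal B\le n$. Pass to an orthonormal eigenbasis of $L$, with first vector $\mathbf 1/\sqrt m$ and eigenvalues $0,\lambda_2,\dots,\lambda_m$. The first block row is then a multiple of $\epsilon$.

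After dividing that row by $\epsilon$ and setting $\epsilon=0$, the matrix is block triangular. Its diagonal blocks are $\frac1m\sum_iB^i,\ \lambda_2I_n,\dots,\lambda_mI_n$. So the polynomial is the stated monomial, with $t_{\mathbb G}=\lambda_2\cdots\lambda_m/m$.

### B. Proof of Lemma 2

The maps never vanish, so we normalize their values to unit length. The hypothesis is symmetric in $p$ and $q$.

*Step 1: independence is preserved.* Let $a_1,\dots,a_k$ be independent and let $c\in\mathbb R^k$ be nonzero. Choose $x$ with $\langle a_j,x\rangle=c_j$ for all $j$. Then $\langle\sum_jc_jp(a_j),q(x)\rangle>0$. So the $p(a_j)$ are independent. The same holds for $q$.

*Step 2: a test for continuity.* Let $x_1,\dots,x_{n-1}$ be a basis of $a^\perp$. Suppose each $q(x_j)$ is a limit of values $q(x)$ with $\langle a,x\rangle>0$, and also of values with $\langle a,x\rangle<0$. We claim that $p$ is continuous at $a$.

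Let $p'=\lim_k p(a_k)$ for some sequence $a_k\to a$. Then $\langle p',q(x)\rangle\langle a,x\rangle\ge0$ for all $x$. Hence $p'\perp q(x_j)$ for every $j$, and $\langle p',q(a)\rangle\ge0$. By Step 1, the vectors $q(x_1),\dots,q(x_{n-1}),q(a)$ form a basis, so only one unit vector meets these conditions. The vector $p(a)$ meets them too. Compactness of the sphere proves the claim.

*Step 3: continuity everywhere.* We use a classical observation of W. H. Young. For any function $F:\mathbb R\to\mathbb R^n$ and all but countably many $t$, the value $F(t)$ is a subsequential limit of $F$ from the left and from the right.

Indeed, suppose this fails from the right at $t$. Then $t$ is the largest point of $F^{-1}(D)\cap(-\infty,r)$ for some rational ball $D$ and rational $r$, and the pair $(D,r)$ determines $t$. The left side is similar.

Fix $x_0\ne0$, and choose orthonormal coordinates in which $x_0$ is parallel to $e_1-e_2$. Apply the observation to the functions $t\mapsto q(e_j-te_n)$, for $j\le n-1$. Let $Z$ be the union of their exceptional sets.

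If $a=(t_1,\dots,t_{n-1},1)$, then $\langle a,e_j-te_n\rangle=t_j-t$. By Step 2, $p$ is continuous at $a$ whenever no $t_j$ lies in $Z$.

Because $n\ge3$, such points are dense in the affine set $\{a:a_1=a_2,\ a_n=1\}$, which spans $x_0^\perp$. So $x_0^\perp$ has a basis of continuity points of $p$. Step 2, with $p$ and $q$ exchanged, shows that $q$ is continuous at $x_0$. Thus $q$ is continuous everywhere, and by symmetry so is $p$.

*Step 4: linearity.* By continuity, $a\perp x$ implies $p(a)\perp q(x)$. By Step 1, the line $\mathbb Rp(a)$ is then the orthogonal complement of $q(a^\perp)$, so it depends only on $\mathbb Ra$.

We obtain a continuous injective self-map of $\mathbb{RP}^{n-1}$. It is onto, by invariance of domain, compactness and connectedness. The image of a two-dimensional subspace $\Pi$ is orthogonal to the $n-2$ dimensions spanned by the images of a basis of $\Pi^\perp$ under $q$. Together with Step 1, this shows that three points are collinear exactly when their images are.

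The fundamental theorem of projective geometry [18] states that such a bijection of a real projective space of dimension at least two is induced by an invertible linear map. That map is $\Gamma$.

### C. Proof of Theorem 1

Let the columns of $V^i$ be a basis of the row space of $A^i$. Since $B^i$ vanishes on $\ker A^i$, we can write $B^i=F^i(V^i)^T$. On a direct instance, (5) reads
$$\prod_i\det C^i\cdot\det[F^1\cdots F^m]\cdot\det[V^1\cdots V^m]>0.\tag{10}$$

Give agent 1 a single row $a^T$. Take $V^1=a$, and put $p(a)=(\det C^1)F^1$.

For each $x\ne0$, fix blocks for the other agents whose row spaces have direct sum $x^\perp$. Then $\det[v\ V^2\cdots V^m]=c\langle v,x\rangle$ for all $v$, with some $c\ne0$. Define $q(x)$ by
$$\langle v,q(x)\rangle=c\prod_{i\ge2}\det C^i\cdot\det[v\ F^2\cdots F^m].$$
Since the rule is local, $p$ does not depend on $x$, and $q$ does not depend on $a$. Now (10) is the hypothesis of Lemma 2. Hence $F^1$ is a nonzero multiple of $\Gamma a$, with $\Gamma$ fixed.

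Next take any $i\ge2$, any block $A^i$ and any nonzero $x\in\ker A^i$. Since $m\ge3$, we can give the remaining agents other than 1 blocks that complete the row space of $A^i$ to a direct sum equal to $x^\perp$.

By (10), $[F^2\cdots F^m]$ has full column rank, and its range contains no $\Gamma a$ with $a\notin x^\perp$. Thus $\operatorname{range}F^i\subseteq\Gamma x^\perp$. Intersecting over $x\in\ker A^i$ and comparing dimensions gives
$$\operatorname{range}B^i=\Gamma\operatorname{range}(A^i)^T.\tag{11}$$
In particular, (11) holds for single rows at agent 2. Repeating the argument with agent 2 in the role of agent 1 proves (11) for $i=1$.

So $(C^i)^{-1}K^i(A^i)^T$ and $\Gamma(A^i)^T$ have the same size and the same range. They therefore differ by an invertible right factor $W^i$, which gives (6).

### D. Proof of Lemma 3

Write $\chi(s,z)=\chi(s,0)\det(I-T(s,z))$, where
$$T(s,z)=(sI+\mathcal{CS})^{-1}\mathcal C\,(J(z)\otimes I_n).$$
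As all delays tend to infinity, $\Delta(s)\to\chi(s,0)$ locally uniformly on $\operatorname{Re}s>0$. So the monic polynomial $\chi(s,0)$ has no zero there.

Take $\omega>0$ with $\chi(\mathrm i\omega,0)\ne0$, and let $z_e=e^{-\mathrm i\phi_e}$ with $\phi_e\in[0,2\pi)$. Choose $\tau^e=(2\pi k+\phi_e)/\omega$. As the integer $k$ tends to infinity,
$$\Delta\Big(\mathrm i\omega+\frac{\omega w}{2\pi k}\Big)\to\chi(\mathrm i\omega,0)\det\big(I-e^{-w}T(\mathrm i\omega,z)\big)$$
locally uniformly on $\operatorname{Re}w>0$. The limit is not identically zero, so it is zero-free. Thus $T(\mathrm i\omega,z)$ has spectral radius at most $1$. By conjugation, the same holds for $\omega<0$.

It follows that $|\operatorname{tr}T(s,z)^j|\le mn$ for every $j\ge1$, whenever all $|z_e|=1$ and $s$ is imaginary and outside a finite set. This trace is a polynomial in $z$. As a function of $s$, it is rational, vanishes at infinity, and has no pole with $\operatorname{Re}s>0$. The bound excludes poles on the imaginary axis as well.

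By the maximum principle, the bound holds for $\operatorname{Re}s>0$ and $\max_e|z_e|\le1$. Since $j$ is arbitrary, $T(s,z)$ has spectral radius at most $1$ there. As $T$ is linear in $z$, the radius is below $1$ when $\max_e|z_e|<1$. This proves the lemma for $\operatorname{Re}s>0$.

The case $s=0$ follows from Hurwitz's theorem, because $\chi(0,\mathbf 1)=\Delta(0)\ne0$.

### E. Proof of Lemma 4

The proof has five steps:

1) Choose two neighboring agents, each of which will hold one row.
2) Restrict their local gains.
3) Bound a scalar $Q$ from below on a planar family of instances.
4) Use Theorem 1 to find an instance on which $Q$ has order $\kappa^2$.
5) Bound the sum in (7) from below by $Q$.

Throughout, let
$$f(y)=\det\big(\mathcal S-\operatorname{diag}(y)J\otimes I_n\big).$$
If $y_i=\zeta_i^2$ and $z_{ij}=\zeta_i\zeta_j$, a diagonal similarity and continuity give $\chi(0,z)=\det\mathcal C\cdot f(y)$.

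Suppose a subspace $\mathcal U\subseteq\mathbb R^n$ is invariant under every $B^i$. Then the determinant $f_{\mathcal U}$ of the restriction to $\mathbb R^m\otimes\mathcal U$ divides $f$. In particular, $f_{\mathcal U}(\mathbf 1)\ne0$. By Lemma 3 and Hurwitz's theorem,
$$f_{\mathcal U}(y)\ne0\quad\text{whenever each }y_i\text{ satisfies }|y_i|<1\text{ or }y_i=1.\tag{12}$$

*Step 1.* Put $h_i=1/(2d_i)$. For an edge $e=\{i,j\}$, let $H_e=h_i+h_j$, and let $R_e$ be the effective resistance between $i$ and $j$. Then $\sum_eH_e=m/2$, and Foster's theorem [19] states that $\sum_eR_e=m-1$.

The edges with $H_e<m/(4|\mathbb E|)$ contribute less than $m/4$ to $\sum_eH_e$. So do the edges with $R_e>4H_e$. Some edge is therefore of neither kind. Label its ends 1 and 2, and write $H$ and $R$ for its two values.

Dirichlet's principle, applied to the potential $(h_1,-h_2,0,\dots,0)$, gives
$$R\ge\frac{H^2}{H/2+2h_1h_2}=\frac{H}{1/2+1/(d_1+d_2)}.$$
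This is at least $4H/3$ if $d_1+d_2\ge4$. Otherwise $d_1+d_2=3$, because $m\ge3$. The edge is then a bridge, and $R=1=4H/3$. With $g=R-H$, we have
$$H\ge\frac m{4|\mathbb E|},\qquad \frac H3\le g\le3H.\tag{13}$$

*Step 2.* Suppose agent $i\in\{1,2\}$ holds one row $a_i^T$. Then $B^i=p_ia_i^T$ for some vector $p_i$. Put $\beta_i=a_i^Tp_i$ and $c_i=1+h_i\beta_i$. These numbers depend only on $i$ and $a_i$. We claim that
$$\beta_ic_i\ge0.\tag{14}$$

This is clear if $\beta_i=0$. Otherwise, give the other agents a basis of $p_i^\perp$. The result is an instance, since $a_i\notin p_i^\perp$. On the line $\mathcal U=\mathbb Rp_i$, the matrix $B^i$ acts as $\beta_i$, and the other $B^j$ vanish.

Set $y_j=1$ for $j\ne i$. Dividing row $i$ by $y_i$ and applying Lemma 1 in dimension one gives
$$f_{\mathcal U}=t_{\mathbb G}(d_i+\beta_i-d_iy_i).$$
By (12), $|d_i+\beta_i|\ge d_i$, which is (14).

*Step 3.* Like every real matrix of order at least two, $\Gamma$ has a two-dimensional invariant subspace $\Pi$. Divide an orthonormal basis of $\Pi^\perp$ among agents $3,\dots,m$ in any fixed way. Give agents 1 and 2 independent unit rows $a_1,a_2\in\Pi$, at angle $\theta$. Call such instances *planar*.

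By Theorem 1, $p_i=w_i\Gamma a_i$ for $i=1,2$, where $w_i\ne0$ depends only on $i$ and $a_i$. So $\Pi$ is invariant under $B^1$ and $B^2$, and the other $B^j$ vanish on it. From now on, all $B^i$ are restricted to $\Pi$. Define
$$\delta=\det(B^1+B^2)=w_1w_2\det(\Gamma|_\Pi)\sin^2\theta\ne0,\qquad Q=\frac{\beta_1+\beta_2+R\beta_1\beta_2}{\delta}.\tag{15}$$
Note that $\operatorname{tr}(B^1B^2)=(a_1^Tp_2)(a_2^Tp_1)=\beta_1\beta_2-\delta$. We claim that
$$Q\ge H/12\quad\text{on every planar instance.}\tag{16}$$

Let $\operatorname{Re}\xi>0$. Put $\alpha_i=\xi+h_i$ and $y_i=(\xi-h_i)/\alpha_i$ for $i=1,2$, and put $y_j=1$ otherwise. Then $|y_1|,|y_2|<1$. Dividing block rows 1 and 2 by $y_1$ and $y_2$ turns the matrix defining $f_\Pi$ into
$$L\otimes I_2+\operatorname{diag}(Y^1,Y^2,0,\dots,0),\qquad Y^i=\frac{I_2+\alpha_iB^i}{\xi-h_i}.$$
The Schur complement of $L$ on nodes 1 and 2 is $R^{-1}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$. So $f_\Pi$ is a nonzero constant times $(y_1y_2)^2\det(Y^1+Y^2+RY^1Y^2)$.

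The last expression equals $\Psi(\xi)/(\alpha_1\alpha_2)^2$, where
$$\Psi(\xi)=\det\big((2\xi+g)I_2+X\big),$$
$$X=\alpha_1(\alpha_1+g)B^1+\alpha_2(\alpha_2+g)B^2+R\alpha_1\alpha_2B^1B^2.$$
The identity extends to $\xi=h_i$ by continuity. By (12), $\Psi$ has no zero with $\operatorname{Re}\xi>0$.

The matrix $X$ equals $[p_1\ p_2]$ times a triangular matrix times $[a_1\ a_2]^T$. Hence $\det X=\alpha_1\alpha_2(\alpha_1+g)(\alpha_2+g)\delta$. Also,
$$(\alpha_1+g)(\alpha_2+g)-R(2\xi+g)=(\xi-h_1)(\xi-h_2).$$
Expanding $\Psi=(2\xi+g)^2+(2\xi+g)\operatorname{tr}X+\det X$ now gives
$$\Psi(\xi)/\delta=(\xi^2-h_1^2)(\xi^2-h_2^2)+(2\xi+g)(Q\xi^2+Q_1\xi+Q_0),$$
where
$$\begin{aligned}\delta Q&=\beta_1c_2+\beta_2c_1+g\beta_1\beta_2,\\ \delta Q_1&=2c_1c_2+g(\beta_1c_2+\beta_2c_1)+(h_1^2+h_2^2)\beta_1\beta_2,\\ \delta Q_0&=gc_1c_2+h_1^2\beta_1c_2+h_2^2\beta_2c_1.\end{aligned}$$

By (14), the four products $\beta_1\beta_2$, $\beta_1c_2$, $\beta_2c_1$ and $c_1c_2$ are all nonnegative or all nonpositive. They are not all zero, since $(\beta_i,c_i)\ne(0,0)$. So $Q,Q_1,Q_0$ share a weak sign, and $Q_1\ne0$.

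Write $\Psi/\delta=\xi^4+\psi_3\xi^3+\psi_2\xi^2+\psi_1\xi+\psi_0$. Then
$$\psi_3=2Q,\qquad\psi_2=2Q_1+gQ-h_1^2-h_2^2,\qquad\psi_1=2Q_0+gQ_1.$$
A real monic quartic without zeros in $\operatorname{Re}\xi>0$ factors as $(\xi^2+u\xi+v)(\xi^2+u'\xi+v')$ with $u,v,u',v'\ge0$. Therefore $\psi_3\psi_2\ge\psi_1\ge0$.

From $\psi_1\ge0$ we get $Q,Q_0\ge0$ and $Q_1>0$. From $\psi_3\psi_2\ge\psi_1\ge gQ_1$ we get
$$2Q\,(gQ-h_1^2-h_2^2)\ge(g-4Q)\,Q_1.$$
So either $Q\ge g/4$, or $Q>(h_1^2+h_2^2)/g\ge H^2/(2g)$. In both cases (13) gives (16).

*Step 4.* Put $k_i=a_i^T\Gamma a_i$, so that $\beta_i=w_ik_i$. By (15),
$$Q\sin^2\theta=\frac1{\det(\Gamma|_\Pi)}\Big(\frac{k_2}{w_1}+\frac{k_1}{w_2}+Rk_1k_2\Big).\tag{17}$$
Let $e,e'$ be an orthonormal basis of $\Pi$ that diagonalizes the quadratic form $a\mapsto a^T\Gamma a$. Choose $\varphi$ with $\sin2\varphi=(\kappa^2-1)/(\kappa^2+1)$. Consider the four planar instances formed from
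$$a_1^\pm=\cos\varphi\,e\pm\sin\varphi\,e',\qquad a_2^\pm=\sin\varphi\,e\pm\cos\varphi\,e'.$$

If the signs differ, $A$ is orthogonal. If they agree, $AA^T$ has eigenvalues $1\pm\sin2\varphi$ and $1$. In that case $\kappa(A)=\kappa$ and $\sin^2\theta=\cos^22\varphi\le4/\kappa^2$.

The numbers $k_1$ and $k_2$ are the same in all four instances. So (17) is a function of the first sign plus a function of the second. Hence
$$\cos^22\varphi\,\big(Q^{++}+Q^{--}\big)=Q^{+-}+Q^{-+}.\tag{18}$$
By (16) and (13), one of the two instances of condition number $\kappa$ has
$$Q\ge\frac{H\kappa^2}{48}\ge\frac{m\kappa^2}{192|\mathbb E|}.\tag{19}$$

*Step 5.* Take that instance. Let $\mu_1,\dots,\mu_{2m}$ be the eigenvalues belonging to $\mathbb R^m\otimes\Pi$, and let $\mathcal L=L\otimes I_2+\mathcal B$ on this space. Then
$$\sum_{l=1}^{2m}\frac1{1-\mu_l}=\operatorname{tr}(\mathcal L^{-1}\mathcal S)=\operatorname{tr}(\mathcal L^{-1}\mathcal B)+\sum_id_i\operatorname{tr}(\mathcal L^{-1})_{ii}.\tag{20}$$
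Lemma 1 in dimension two, differentiated logarithmically at $\epsilon=1$, gives $\operatorname{tr}(\mathcal L^{-1}\mathcal B)=2$.

Fix a node $i$. Let $U$ be the inverse of $L$ with row and column $i$ deleted, padded with zeros. Its entries are nonnegative, and $U_{11}+U_{22}-2U_{12}=R$. For $\lambda\ne0$,
$$G:=(L+\lambda e_ie_i^T)^{-1}=\lambda^{-1}\mathbf 1\mathbf 1^T+U,\qquad\det(L+\lambda e_ie_i^T)=t_{\mathbb G}\lambda.$$
Since $\mathcal B$ has rank two, the matrix determinant lemma gives
$$\begin{aligned}\det(\mathcal L+\lambda e_ie_i^T\otimes I_2)&=(t_{\mathbb G}\lambda)^2\big[1+G_{11}\beta_1+G_{22}\beta_2+(G_{11}G_{22}-G_{12}^2)\beta_1\beta_2+G_{12}^2\delta\big]\\&=t_{\mathbb G}^2\,\delta\,\big[1+\lambda(Q+2U_{12})+O(\lambda^2)\big].\end{aligned}$$
Therefore $\operatorname{tr}(\mathcal L^{-1})_{ii}=Q+2U_{12}\ge Q$. So (20) is at least $2|\mathbb E|Q$, and (19) gives (7).

### F. Proof of Theorem 2

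Use the instance of Lemma 4. All edge variables are now equal, so we treat $z$ as a scalar. With $\nu=mn$,
$$\Delta(s)=\chi(s,e^{-s\tau}),\qquad\chi(0,z)=\chi(0,0)\prod_{l=1}^\nu(1-z\mu_l).$$

*Part (b).* By (7), some eigenvalue satisfies $|1-\mu_l|\le192/\kappa^2<1/2$. Hence $\log|\mu_l|\ge-384/\kappa^2$.

As $\tau\to\infty$, $\Delta(w/\tau)\to\chi(0,e^{-w})$ locally uniformly. The limit is not identically zero, and it vanishes at $w=\log\mu_l$. So for large $\tau$, $\Delta$ has a zero with real part above $-400/(\kappa^2\tau)$.

*Part (a).* The function
$$u(s)=\operatorname{Re}\frac{\Delta'(s)}{\Delta(s)}+\frac{\nu\tau}2$$
is harmonic on $\operatorname{Re}s>-\rho$. We first show that it is nonnegative there. Fix a real $x>-\rho$, and put
$$\Phi(w)=e^{-\nu\tau w}\,\frac{\Delta(x-w)}{\Delta(x+w)},\qquad\operatorname{Re}w\ge0.$$
The denominator is zero-free and asymptotic to $w^\nu$. The numerator $\Delta(x-w)$ is $O((1+|w|)^\nu e^{\nu\tau\operatorname{Re}w})$. So $\Phi$ is bounded.

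On the imaginary axis $|\Phi|=1$, because $\Delta$ has real coefficients. By the Phragmén–Lindelöf principle, $|\Phi|\le1$. The inward derivative of $\log|\Phi|$ at $w=\mathrm iy$ equals $-2u(x+\mathrm iy)$, so $u\ge0$.

Harnack's inequality for a half-plane now gives
$$u(0)\le2u(\rho).\tag{21}$$

To bound the two sides, we use
$$\frac{\Delta'}{\Delta}=\frac{\partial_s\chi}{\chi}-\tau z\frac{\partial_z\chi}{\chi},\qquad z=e^{-s\tau}.$$
The polynomial $\chi$ has degree at most $\nu$ in each variable.

Consider $s=\rho$. By Lemma 3, the zeros of $\chi(\cdot,z)$ lie in the closed left half-plane, and those of $\chi(\rho,\cdot)$ lie outside the open unit disc. Thus
$$u(\rho)\le\frac\nu\rho+\frac{\nu\tau}{e^{\rho\tau}-1}+\frac{\nu\tau}2\le\frac{2\nu}\rho+\frac{\nu\tau}2.$$

Consider $s=0$. Letting $z\uparrow1$ shows that the zeros of $\chi(\cdot,1)$ lie in the closed left half-plane, and none of them is $0$. So $\partial_s\chi/\chi\ge0$ at $(0,1)$. Every $\mu_l$ satisfies $\operatorname{Re}\frac1{1-\mu_l}\ge\frac12$. By (7),
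$$u(0)\ge\tau\sum_{l=1}^\nu\Big(\operatorname{Re}\frac1{1-\mu_l}-\frac12\Big)\ge\tau m\Big(\frac{\kappa^2}{96}-1\Big).$$

Substituting both bounds in (21) gives
$$\frac{\kappa^2}{96}\le\frac{4n}{\rho\tau}+n+1.$$
If $\kappa^2\ge400n$, then $n+1\le\kappa^2/200$, and $\rho\tau\le800n/\kappa^2$ follows.

### G. Proof of Theorem 3

Put $C^i=I_n$ and $B=\sum_iB^i$. Convergence of (8) places every eigenvalue of $B$ in the disc $|1-\lambda|<1$. Hence $0<\det B\le2^n$, and Theorem 1 applies. An eigenvalue $\lambda$ of $B$ makes the spectral radius of (8) at least $1-|\lambda|$.

*Part (a).* Use the four planar instances of Appendix E, and define $Q$ by (15) with $R=0$. Then $Q=\operatorname{tr}(B|_\Pi)^{-1}$. Each eigenvalue satisfies $\operatorname{Re}(1/\lambda)>1/2$, so $Q>1$.

Identity (18) still holds. So one instance of condition number $\kappa$ has $Q\ge\kappa^2/4$. One of its two eigenvalues on $\Pi$ then satisfies $|\lambda|\le8/\kappa^2$.

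*Part (b).* Let $\epsilon=4m/\kappa\le1/2$. Give agent $i$ the $m$ options
$$(e_j+\epsilon e_i)^T\otimes I_{n/m},\qquad j=1,\dots,m,$$
where $e_i,e_j\in\mathbb R^m$. We form two families of $m$ instances.

In the first family, agent $i$ takes option $i+l \pmod m$, for $l=1,\dots,m$. Each matrix $A$ is a permutation matrix plus $\epsilon I_n$, so its singular values are at least $1/2$. Thus $\det B/(\det A)^2\le8^n$.

In the second family, all agents take the same option $j$. Then $A=(\mathbf 1e_j^T+\epsilon I_m)\otimes I_{n/m}$. The first factor has inverse $\epsilon^{-1}\big(I_m-\mathbf 1e_j^T/(1+\epsilon)\big)$, so
$$\kappa(A)\le\frac{(1+\sqrt m)^2}\epsilon\le\kappa,\qquad\det A=\big(\epsilon^{m-1}(1+\epsilon)\big)^{n/m}.$$

By (6), every square instance satisfies
$$\frac{\det B}{(\det A)^2}=\det\Gamma\prod_i\det W^i(A^i).$$
Each family uses each option of each agent exactly once. The product of these positive ratios is therefore the same over both families.

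So some instance of the second family has $\det B\le8^n(\det A)^2$. It has an eigenvalue with
$$|\lambda|\le8(1+\epsilon)^{2/m}\epsilon^{2-2/m}\le11\,\epsilon^{2-2/m}.$$

### H. Proof of Proposition 1 and of (9)

Let $\Delta(s)=0$. There are vectors $v^i\in\mathbb C^n$, not all zero, with
$$sM^iv^i+\Gamma^{-1}\Big(d_iv^i-\sum_{j\in\mathcal N^i}e^{-s\tau^{ij}}v^j\Big)+(A^i)^TW^iA^iv^i=0.$$
Using the norm $|v|^2=v^*\Gamma^{-1}v$, put
$$X=\sum_id_i|v^i|^2,\qquad Y=\sum_i(A^iv^i)^*W^iA^iv^i,\qquad Z=\sum_{\{i,j\}\in\mathbb E}\min_\pm|v^i\pm v^j|^2.$$
Multiply the $i$-th equation by $(v^i)^*$, sum over $i$, and take real parts. Since the delays are symmetric,
$$\operatorname{Re}s\sum_i(v^i)^*M^iv^i+X+Y\le(X-Z)\max_e|e^{-s\tau^e}|.\tag{22}$$

If $\operatorname{Re}s\ge0$, then (22) forces $Y=Z=0$. Then $v^i=\pm v^1$ for all $i$, and $Av^1=0$. This contradicts Assumption 3, so the rule is sound.

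For Example 2, we have $\Gamma=I_n$, $M^i=\tau_0d_iI_n$ and $W^i=I/\|A^i\|^2$ for nonzero blocks. Let $v^o$ be the longest of the $v^i$. Take a spanning tree, and change the signs of the $v^i$ so that on each tree edge $e$ the minimum in $Z$ is attained by the difference $u_e$. This leaves $X$, $Y$ and $Z$ unchanged.

The vector $v^o$ is the sum of $v^i$ and at most $m-1$ of the vectors $\pm u_e$. Therefore
$$\|A^iv^o\|^2\le m\Big(\|A^iv^i\|^2+\sum_e\|A^iu_e\|^2\Big).$$
Summing over $i$ gives $\sigma_{\min}(A)^2\|v^o\|^2\le m\,\sigma_{\max}(A)^2(Y+Z)$. Hence
$$X\le2m|\mathbb E|\,\kappa(A)^2(Y+Z).$$

Write $\operatorname{Re}s=-\sigma/\tau$, where $\sigma>0$. By (22), $(1-\sigma)X+Y\le e^\sigma(X-Z)$. If $\sigma\le1$, this gives
$$Y+Z\le(e^\sigma-1+\sigma)X\le3\sigma X.$$
So $\sigma\ge1/(6m|\mathbb E|\kappa(A)^2)$, which also holds trivially if $\sigma>1$. This proves (9).
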